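# Piecewise Algebraic Transformation – Exponentially Convergent Uncertainty Propagation in Piecewise Analytic Neural Networks of Fixed Dimension and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise Linear Transformation (PLT) approximates the output distribution of a neural network (NN) with uncertain input. Its convergence theorem needs piecewise linear activations, gives no rate, and does not hold in total variation when some output mass lies on lower-dimensional sets. We present Piecewise Algebraic Transformation (PAT), which addresses all three points. We consider NNs with rational weights and fixed input dimension, output dimension and depth, and piecewise polynomial input densities on a cube. The activations must be piecewise analytic and efficiently approximable, as ReLU, tanh, sigmoid and GELU are. In time polynomial in the input size and a parameter $k$, PAT computes a density for the part of the output distribution of each dimension. Measured on the exact sets carrying these parts, the total $L^1$ error is $O(2^{-\theta k})$, where $\theta>0$ depends on the NN. Nothing is assumed about the Jacobian. For rational piecewise polynomial activations, the carrying sets are computed as well, and error $\varepsilon$ is reached in time polynomial in the input size and $\log(1/\varepsilon)$. We also show that polygonal output representations cannot converge exponentially in general.

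## Introduction

When the input of a NN $f$ is known only through a probability distribution (PD) $P$, the uncertainty of the prediction is described by the pushforward $f_*P$. Krapf et al. (2024) introduced PLT to compute this PD. Their main guarantee (Theorem 5 of their paper) says that, for piecewise linear $f$, the histogram returned by PLT approximates $f_*P$ arbitrarily well as the input and output grids are refined.

This guarantee leaves three gaps. It has no rate and no bound on the cost. It does not cover activations such as tanh or GELU, a limitation its authors point out. Finally, $f_*P$ often puts mass on points, curves or surfaces, and no histogram approaches such a PD in total variation. The last two gaps interact: replacing tanh by a piecewise linear function can move a curve that carries mass, which leaves the total variation error maximal. We therefore ask:

*How fast can the whole output PD, including its lower-dimensional parts, be approximated in total variation when the activations are not piecewise linear?*

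We answer this for fixed input dimension, output dimension and depth, rational weights, piecewise polynomial input densities on a cube, and efficiently approximable activations (Definition 2). Our contributions are the following:

- First, for piecewise analytic activations, PAT computes the output densities of all dimensions with error $O(2^{-\theta k})$ in time polynomial in $k$. The Jacobian may vanish or change rank. The constants depend on the NN, and the error is measured on the exact carrying sets, which PAT does not compute in general.
- Second, we give two guarantees that are uniform in the weights. For rational piecewise polynomial activations, including ReLU, the carrying sets and densities are computed to error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For all our activations, the full-dimensional density comes with a computable error certificate.
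- Third, we prove matching obstructions. Polygonal output representations can be limited to algebraic convergence, and transcendental carrying sets cannot be replaced by algebraic ones. Unless $\mathrm{FP}=\#\mathrm P$, neither the input dimension nor the depth can be left unbounded.

## Related Work

Earlier work falls into three groups: propagation methods for NNs, stability results for pushforwards, and high-precision integration.

In the first group, the closest successor of PLT is the method of Kofnov et al. (2025). They compute the exact cumulative distribution function of a ReLU NN with a piecewise polynomial input density. For smooth activations they construct convergent upper and lower bounds on this function. Such bounds do not control total variation. Diamzon and Venturi (2025) obtain approximate output densities by linearization, and Thompson and McCrory (2026) give exact means and variances for one hidden ReLU layer with Gaussian input. Feischl, Gräßle, and Zehetgruber (2026) compute the integral of a NN with an error that decays faster than any power of the cost.

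The second group asks when a surrogate of $f$ has nearly the same output density. Alexandrova, Bogachev, and Pilipenko (1999) prove convergence in variation when the Jacobian has full rank. Ditkowski, Fibich, and Sagiv (2020) obtain algebraic rates for spline surrogates, and Sagiv (2022) obtains spectral rates for polynomial surrogates. These rates concern scalar outputs and, for several inputs, gradients bounded away from zero. Kosov and Zhukova (2026) treat polynomial maps of bounded degree with an absolutely continuous limit distribution.

In the third group, Lairez, Mezzarobba, and Safey El Din (2019) compute the volume of a fixed compact basic semi-algebraic set in time almost linear in the precision. Nested one-dimensional quadrature is used by Saye (2022) and Kaye et al. (2023), and integration over cylindrical decompositions by Dahlqvist, Bandukara, and Omidvari (2026). We need a version with free parameters and growing degrees, which we prove as a tool (Theorem 2). Its device of cutting at the zeros of a high derivative goes back to Yomdin and Gromov (cf. Gromov 1987). Binyamini, Novikov, and Zak (2024) use that device with polynomial control of the order. Estimating a density by the mass of a small ball is also classical (Rosenblatt 1956; for submanifolds, Ozakin and Gray 2009).

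To our knowledge, none of these works gives a total variation rate for maps of varying rank whose output lies partly on curved sets. This is the content of our main result, Theorem 3.

## Uncertainty Propagation via Piecewise Algebraic Transformation

We first describe the NNs and the form of their output PDs. We then prove two preparatory results and state the method.

Throughout, the input dimension $m$, the output dimension $n$, the depth $L$ and a finite set of activations are fixed. The symbol $\operatorname{poly}$ denotes polynomials depending only on these data, and $c$ denotes constants depending only on $m$ and $n$. Time means bit operations. We write $D=[0,1]^m$, $\lambda$ for Lebesgue measure, $\mathcal H^r$ for Hausdorff measure, $B(y,t)$ for closed balls, and $\omega_r$ for the volume of the unit ball of $\mathbb R^r$, with $\omega_0=1$. For a matrix $A$, $|A|$ is the operator norm and $\nu(A)=\min_{|y|=1}|A^{\top}y|$. For a signed measure, $\|\cdot\|$ is the total variation norm, which does not increase under pushforward. The facts from real geometry that we use, including cylindrical algebraic decomposition (CAD), are stated in Appendix A.

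**Definition 1 (Semi-algebraic data).** *A set is semi-algebraic if it is described by a Boolean combination of polynomial inequalities with integer coefficients. Its size is the bit length of the description, with polynomials written densely. A function is semi-algebraic if its graph is. It is piecewise polynomial if it is given by rational polynomials on the parts of a finite semi-algebraic partition. A closed form is a finite sum of bounded nonnegative semi-algebraic functions, stored term by term.*

By Fact 1, a closed form can be evaluated at a rational point to any number of bits in polynomial time.

**Definition 2 (Activations and NNs).** *A function $\sigma:\mathbb R\to\mathbb R$ is admissible if there are a constant $c_0$ and an algorithm that, in time polynomial in $j$, returns a continuous piecewise polynomial $\sigma_j$ with rational breakpoints such that*
$$|\sigma-\sigma_j|\le 2^{-j}\ \text{ on }[-2^j,2^j],\qquad |\sigma_j'(u)|\le c_0(1+|u|)^{c_0}\ \text{ off the breakpoints}.$$
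*It is piecewise analytic if finitely many closed intervals cover $\mathbb R$, on each of which $\sigma$ agrees with a function analytic near that interval. A NN is a composition $f:D\to\mathbb R^n$ of $L$ layers of arbitrary width. Each layer is a rational affine map followed by an admissible activation, possibly the identity, in each coordinate.*

Continuous piecewise polynomials with rational coefficients and breakpoints have both properties. We call them *rational piecewise polynomial* activations. Sigmoid, tanh, softplus, SiLU, GELU and ELU also have both properties. On each half-line, their derivatives extend to bounded holomorphic functions within distance 1 and tend exponentially to 0 or 1. To obtain $\sigma_j$, approximate $\sigma'$ by rounded Taylor polynomials of degree $O(j)$ on $O(j)$ unit intervals and by its limits elsewhere, and then integrate.

The input is a measure $P=p\lambda$ on $D$ with a piecewise polynomial density $p\ge0$. Other inputs are treated in Corollary 1. Let $s$ be the total size of $f$ and $p$, and put $M=\max(1,\sup p)\le2^{\operatorname{poly}(s)}$.

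**Definition 3 (Rank regions and carriers).** *Let the activations be piecewise analytic. For $0\le r\le n$, the rank region $Z_r$ consists of the interior points of $D$ near which $f$ is $C^2$ with Jacobian $Df$ of rank $r$. The carriers are $Y_r=f(Z_r)$ for $r<n$ and $Y_n=\mathbb R^n$.*

Such an $f$ is subanalytic, so the open sets $Z_r$ cover $D$ up to a null set (Fact 2). By the rank theorem, $\dim Y_r\le r$, and $f_*(\lambda|_{Z_r})$ vanishes on $\mathcal H^r$-null sets. Hence there are densities $p_r$ with
$$f_*P=\sum_{r=0}^n f_*(P|_{Z_r})=\sum_{r=0}^n p_r\,\mathcal H^r|_{Y_r}.\tag{1}$$
This is the piecewise density of Krapf et al. (2024), with curved carriers in place of polytopes. Our task is to compute the $p_r$.

**Theorem 1 (Piecewise polynomial surrogates).** *One can compute an integer $2\le\Lambda\le2^{\operatorname{poly}(s)}$, depending only on $f$, with the following property. For every $j$, one can compute in time $\operatorname{poly}(s,j)$ a continuous piecewise polynomial $g:D\to\mathbb R^n$ such that*
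$$\sup|f-g|\le2^{-j},\qquad \|Df-Dg\|_{L^1}\le2^{-j},$$
*and both $f$ and $g$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz.*

*Proof.* Let $g_i$ be the NN in which each $\sigma$ is replaced by $\sigma_i$. The bound on $\sigma_i'$ is independent of $i$ and passes to $\sigma$ as a local Lipschitz bound. Induction over the $L$ layers gives a number $\Lambda\le2^{\operatorname{poly}(s)}$ that bounds all pre-activations, values and Lipschitz constants of $f$ and of every $g_i$. The same induction, after enlarging $\Lambda$, gives $\sup|f-g_i|\le\Lambda2^{-i}$ whenever $2^i\ge\Lambda$.

We describe $g_i$ layer by layer. Suppose the pre-activations of a layer are polynomials on each cell of a partition. Refine the partition by a CAD on whose cells their differences from the breakpoints have constant sign. On each new cell, the outputs of the layer are compositions of two polynomials. One layer increases the size polynomially, so $g_i$ is computed in time $\operatorname{poly}(s,i)$.

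The function $g_{i+1}-g_i$ is continuous, piecewise polynomial and bounded by $2\Lambda2^{-i}$. Its variation along axis-parallel segments is bounded by Lemma 1, which yields
$$\|Dg_{i+1}-Dg_i\|_{L^1}\le\operatorname{poly}(s,i)\,\Lambda2^{-i}.$$
Thus $Dg_i$ converges in $L^1$. The limit is $Df$, because $g_i\to f$ uniformly. Summing the bounds shows that $g=g_i$ works for some $i=\operatorname{poly}(s,j)$. □

We set $Dg=0$ on cells of dimension less than $m$, so that $Dg$ is piecewise polynomial and bounded by $\Lambda$. For rational piecewise polynomial activations, the proof also describes $f$ itself in size $\operatorname{poly}(s)$.

**Theorem 2 (Closed forms for parametric integrals).** *Fix $e\ge0$ and $d\ge1$. Let $\varphi:\mathbb R^e\times\mathbb R^d\to[0,H]$ be semi-algebraic and zero outside $[-R,R]^{e+d}$, where $H,R$ are positive integers. In time polynomial in $j$ and the size of $(\varphi,H,R)$, one can compute a closed form $q$, zero outside $[-R,R]^e$, with*
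$$\Big|\int\varphi(v,u)\,du-q(v)\Big|\le2^{-j}\quad\text{for every }v\in\mathbb R^e.$$

*Proof.* Let $d=1$. Take the nodes $\xi_i$, weights $w_i$ and order $a$ of Lemma 3 for an error of at most $2^{-j}/(2RH)$. Take the CAD of Lemma 4 for this order, refined so that the box is a union of cells. Each band in the box has the form $\{v\in C,\ \alpha(v)<u<\beta(v)\}$. For each such band and each $i$, form the term
$$\mathbf 1_C(v)\;w_i\,(\beta(v)-\alpha(v))\;\varphi\big(v,\ \alpha(v)+\xi_i(\beta(v)-\alpha(v))\big).$$
It is bounded by $2RH$. Its graph is defined with a bounded number of variables and quantifiers, so Fact 1 computes it in polynomial time. Let $q$ be the sum of all terms. Over each $v$, the bands cover $[-R,R]$ up to finitely many points. Lemma 3, applied to $\varphi/H$ on each band, gives the error bound.

For $d>1$, integrate the last variable with error $2^{-j-1}(2R)^{1-d}$, obtaining $N$ terms. Apply the induction hypothesis to each term separately, with error $2^{-j-1}/N$. The recursion has fixed depth $d$, so the total time is polynomial. □

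**The method.** Given $f$, $p$ and $k\ge1$, put $\gamma=2^{-k}$, $t=\gamma^{10m}$ and $R=\Lambda+1$. PAT takes three steps.

1. Compute a surrogate $g$ by Theorem 1, with both errors at most $\gamma t$.
2. For $0\le r\le n$, compute the set $G_r$ of points of $D$ at which exactly $r$ singular values of $Dg$ are at least $\gamma$.
3. By Theorem 2, compute closed forms $q_r$, zero outside $[-R,R]^n$, that are everywhere within $\gamma(2R)^{-n}$ of
$$F_r(y)=\frac{P\big(\{x\in G_r:\ |g(x)-y|\le t\}\big)}{\omega_r\,t^r}.\tag{2}$$

In Step 3, $1/\omega_r$ is replaced by a sufficiently accurate rational number. By Fact 1 and Theorems 1 and 2, PAT is deterministic and takes time $\operatorname{poly}(s,k)$.

For piecewise analytic activations, the result represents the measure $Q_k=\sum_r q_r\,\mathcal H^r|_{Y_r}$. Parts of different dimension are mutually singular, so
$$\|f_*P-Q_k\|=\sum_{r=0}^n\int_{Y_r}|p_r-q_r|\,d\mathcal H^r.$$
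The radius $t$ is much larger than the error of the surrogate. This allows Eq. 2 to recover the density on the true carrier even if $g$ has a different rank and its image misses that carrier.

## Evaluation

Our evaluation is theoretical. The main result is proved in Appendix C.

**Theorem 3 (Exactness of PAT).** *Fix $m,n,L$ and finitely many admissible activations. For a NN $f$ and a piecewise polynomial density $p\ge0$ on $D$ of total size $s$, PAT runs in time $\operatorname{poly}(s,k)$ and has the following guarantees.*

*(a) If the activations are piecewise analytic, there are $C_f,\theta_f>0$, depending only on $f$, such that for all $p$ and $k$,*
$$\|f_*P-Q_k\|\le C_f\operatorname{poly}(s)\,M\,2^{-\theta_fk}.$$

*(b) If the activations are rational piecewise polynomial, the carriers are semi-algebraic and computable in time $\operatorname{poly}(s)$. For $0<\varepsilon<1$, we have $\|f_*P-Q_k\|\le\varepsilon$ as soon as $k\ge\operatorname{poly}(s,\log(1/\varepsilon))$.*

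*(c) For any admissible activations, let $\Delta=P(D)-\int q_n\,d\lambda$ be the missing mass. If $k\ge\operatorname{poly}(s)$, then*
$$\Delta\le\|f_*P-q_n\lambda\|\le\Delta+2^{-k/2},\qquad \Delta\le P\big(\nu(Df)<2^{1-k}\big)+2^{-k/2}.$$

The number $\Delta$ can be computed to any precision in polynomial time by Theorem 2, so (c) is a certificate. If $f_*P$ has an ordinary density, (a) shows that $q_n$ alone converges to it exponentially, and no carrier is needed. For comparison, a histogram with $N$ bins has $L^1$ error at least $1/(2N)$ already for the density $2y$ on $[0,1]$.

**Corollary 1 (General inputs).** *Fix a NN as in Theorem 3(a). Let $P$ be given by integrable densities on finitely many polytopes in $D$ with rational vertices and of any dimensions. Then PAT, applied to approximations of these densities, approximates $f_*P$ arbitrarily well in total variation. If nonnegative piecewise polynomial approximations with $L^1$ error $\varepsilon$ can be computed in time polynomial in $\log(1/\varepsilon)$, then output error $\varepsilon$ is also reached in time polynomial in $\log(1/\varepsilon)$.*

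*Proof.* Treat the polytopes separately. A point mass at $x$ is sent to $f(x)$. A polytope of dimension $m'\ge1$ is the image of a polytope in $[0,1]^{m'}$ under an injective rational affine map, which we absorb into the first layer. Replace the density by a nonnegative piecewise polynomial one that is close in $L^1$. This changes the pushforward by no more than the $L^1$ error. Finally, choose $k$ so that the bound in Theorem 3(a) is small enough. Since $\log M\le\operatorname{poly}(s)$, this $k$ is polynomial in $s$ and $\log(1/\varepsilon)$. □

By Taylor expansion, the last hypothesis holds for Gaussian mixtures with rational parameters truncated to $D$. This includes truncated Gaussian kernel density estimates.

The following obstructions are proved in Appendix D.

**Theorem 4 (Limits).** *Let $P$ be uniform on $D$.*

*(a) Let $f(x)=(x_1,\ \mathrm{ReLU}(x_1)^2+x_2)$. If $q$ is a polynomial of degree at most $d$ on each component of the complement of $N\ge1$ lines, then*
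$$\|f_*P-q\lambda\|\ge\frac1{128\,N^2(d+1)^2}.$$

*(b) Let $f(x)=(x,\tanh x)$. Then $f_*P$ is singular to every finite sum of measures $q\,\mathcal H^r|_Y$ with $Y$ semi-algebraic of dimension $r$.*

*(c) Unless $\mathrm{FP}=\#\mathrm P$, no deterministic algorithm achieves the guarantee of Theorem 3(b) in polynomial time if either $m$ or $L$ is part of the input. This holds for ReLU NNs with $n=1$, with $L$ a sufficiently large constant in the first case and $m=1$ in the second.*

## Discussion and Conclusion

We have strengthened the convergence theorem of PLT in three ways. The error is measured in total variation and includes all lower-dimensional parts. The activations may be any admissible piecewise analytic functions. For a fixed NN and a piecewise polynomial input density, the cost is polynomial in the number of correct digits.

Several limitations remain. The degrees of the polynomials in our time bounds grow quickly with $m$, $n$ and $L$. We have not implemented PAT and claim no practical advantage at low accuracy. The input domain is bounded. For transcendental activations, we compute neither the constants $C_f,\theta_f$ nor a description of the lower-dimensional carriers beyond Definition 3, and the certificate covers only the full-dimensional part. Bounding $C_f$ and $\theta_f$ in terms of the weights is a natural next problem.

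## Appendix

### Appendix A: Tools from Real Geometry

A CAD of $\mathbb R^d$ is a finite partition into semi-algebraic cells, defined recursively. Above each cell of a CAD of $\mathbb R^{d-1}$, its cells are the graphs of finitely many ordered continuous functions and the bands that these graphs cut out.

**Fact 1** (Collins 1975; Basu, Pollack, and Roy 2006). *For a bounded number of variables and quantifiers, the following hold.*

*(i) Quantifiers can be eliminated from a first-order formula over the reals in polynomial time.*

*(ii) A CAD on whose cells given polynomials have constant sign can be computed in polynomial time, with a formula for each cell.*

*(iii) A real number defined by a formula of size $s$ can be approximated to $j$ bits in time $\operatorname{poly}(s,j)$. If it is nonzero, its modulus is at least $2^{-\operatorname{poly}(s)}$.*

By *subanalytic* we mean globally subanalytic, that is, first-order definable from polynomials and restrictions of analytic functions to compact boxes.

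**Fact 2.** *(i) A subanalytic set of dimension $r$ is locally an $r$-dimensional $C^2$ submanifold outside a subanalytic subset of smaller dimension. A subanalytic map on $D$ is $C^2$ of locally constant rank outside a closed null set (van den Dries and Miller 1996).*

*(ii) Let $Y\subset\mathbb R^n$ be subanalytic with $\dim Y\le r$. There is a bound $N$ on the number of components of its intersections with affine $(n-r)$-planes, and $\mathcal H^r(Y\cap B(z,b))\le cNb^r$ for all $z$ and $b>0$ (Cauchy–Crofton formula; Yomdin and Comte 2004).*

*(iii) If $(E_\gamma)_{0<\gamma<1}$ is a subanalytic family of subsets of $D$ and $\lambda(E_\gamma)\to0$ as $\gamma\to0$, then $\lambda(E_\gamma)\le C\gamma^\theta$ for some $C,\theta>0$.*

Part (iii) holds because the volume is a polynomial in subanalytic functions of $\gamma$ and their logarithms (Comte, Lion, and Rolin 2000). Near 0 it is therefore a polynomial in $\log\gamma$ with Puiseux series as coefficients, and it tends to 0 only if all exponents are positive. If $Y$ in (ii) is semi-algebraic of size $s$, then $N\le\operatorname{poly}(s)$. This follows from Fact 1(ii), with the parameters of the plane as the first variables.

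**Lemma 1 (Variation along lines).** *Let $u$ be piecewise polynomial of size $s$ on $D$. Its variation on every axis-parallel segment is at most $\operatorname{poly}(s)\sup|u|$. If $\bar u$ is obtained by averaging $u$ over the cubes of a grid of side $\rho$, then $\|u-\bar u\|_{L^1}\le\operatorname{poly}(s)\,\rho\sup|u|$.*

*Proof.* Cut the segment at the zeros of the polynomials defining the pieces and of the derivatives of the polynomials on the pieces. Polynomials that vanish on the whole segment are ignored. This gives $\operatorname{poly}(s)$ open intervals on which each component of $u$ is monotone, proving the first claim. Averaging in one coordinate changes $u$ in $L^1$ by at most $\rho$ times this variation bound. Averaging over cubes is the product of $m$ such $L^1$ contractions, so the errors add. □

**Lemma 2 (Effective decay).** *If the family in Fact 2(iii) is semi-algebraic of size $s$, then $\lambda(E_\gamma)\le2^{-j}$ for all $\gamma\le2^{-\operatorname{poly}(s,j)}$.*

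*Proof.* Let $w>0$ and $E^{(m)}=E_\gamma$. Let $E^{(i-1)}\subset[0,1]^{i-1}$ be the set of points above which the fiber of $E^{(i)}$ contains an interval of length $w$. With $\gamma$ and $w$ as free variables, these sets have size $\operatorname{poly}(s)$. So every fiber has at most $V=\operatorname{poly}(s)$ components, and
$$w\,\lambda(E^{(i-1)})\le\lambda(E^{(i)})\le\lambda(E^{(i-1)})+Vw.$$
If $E^{(0)}$ is empty, then $\lambda(E_\gamma)\le mVw$. Otherwise $\lambda(E_\gamma)\ge w^m$.

Take $w=2^{-j}/(mV)$. Let $\gamma^*$ be the supremum of all $\gamma_0\le1$ such that $E^{(0)}$ is empty for every $\gamma<\gamma_0$. Since $\lambda(E_\gamma)\to0$, we have $\gamma^*>0$. It is defined by a formula of size $\operatorname{poly}(s,j)$, so Fact 1(iii) bounds it from below. □

### Appendix B: Graded Quadrature

This appendix supplies the two lemmas used in Theorem 2.

**Lemma 3 (A universal rule).** *Let $j\ge1$ and $a=4j+40$. There are $O(j^2)$ nodes $\xi_i\in(0,1)$ and weights $w_i>0$ with $\sum w_i\le1$, defined by formulas computable in time $\operatorname{poly}(j)$, such that*
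$$\Big|\int_0^1\psi-\sum_iw_i\psi(\xi_i)\Big|\le2^{-j}$$
*for every smooth $\psi:(0,1)\to[0,1]$ whose $a$-th derivative does not change sign.*

*Proof.* Use the $a$-point Gauss rule on each interval $[2^{-i-1},2^{-i}]$, $1\le i\le j+1$, and on its reflection about $1/2$. The nodes and weights are rational functions of the roots of the Legendre polynomial of degree $a$, which gives the required formulas. The uncovered part of $(0,1)$ has length $2^{-j-1}$.

Let $J$ be one of the intervals and $l$ its length. The concentric interval $[\alpha,\beta]$ of length $3l$ lies in $[0,1]$. Put $W(u)=((u-\alpha)(\beta-u))^a$. Then $W\ge(2l^2)^a$ on $J$. Since Legendre polynomials are bounded by 1, Rodrigues' formula gives $|W^{(a)}|\le a!\,(3l)^a$ on $[\alpha,\beta]$. Integrating by parts $a$ times, we get
$$(2l^2)^a\int_J|\psi^{(a)}|\le\Big|\int_\alpha^\beta\psi^{(a)}W\Big|=\Big|\int_\alpha^\beta\psi\,W^{(a)}\Big|\le a!\,(3l)^{a+1}.$$
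If $\alpha=0$ or $\beta=1$, apply this to slightly smaller intervals and pass to the limit.

Hence the Taylor polynomial of degree $a-1$ at the center of $J$ approximates $\psi$ on $J$ with error at most
$$\frac{(l/2)^{a-1}}{(a-1)!}\int_J|\psi^{(a)}|\le6a\,(3/4)^a.$$
The Gauss rule is exact for this polynomial, and its positive weights sum to $l$. Summing over $J$, the quadrature error is at most $12a(3/4)^a\le2^{-j-1}$. □

**Lemma 4 (Signs of high derivatives).** *Fix $e$. Given a semi-algebraic $\varphi:\mathbb R^e\times\mathbb R\to\mathbb R$ of size $s$ and an order $a\ge1$, one can compute in time $\operatorname{poly}(s,a)$ a CAD of $\mathbb R^{e+1}$ with the following property. On every fiber of every band, $u\mapsto\varphi(v,u)$ is smooth and its $a$-th derivative has constant sign, possibly zero.*

*Proof.* Take a CAD in the variables $(v,u,z)$ on whose cells the polynomials describing the graph $z=\varphi(v,u)$, and all their $z$-derivatives, have constant sign. Above a cell $C\subset\mathbb R^{e+1}$, the graph is a single cell, so $\varphi$ is continuous on $C$.

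Fix a point of $C$. Some describing polynomial vanishes at the graph point above it without vanishing on the whole vertical line. Otherwise the graph would contain a vertical segment. A suitable $z$-derivative $\Pi$ of that polynomial has a simple root there. By constancy of signs, $\Pi=0$ and $\Pi_z\ne0$ on the whole graph above $C$.

If $C$ is a band, the implicit function theorem shows that $\varphi(v,\cdot)$ is smooth on its fibers. Put $\mathcal D=\Pi_z\partial_u-\Pi_u\partial_z$. On the graph, $\partial_u^i\varphi=T_i/\Pi_z^{2i-1}$, where
$$T_1=-\Pi_u,\qquad T_{i+1}=\Pi_z\,\mathcal DT_i-(2i-1)\,T_i\,\mathcal D\Pi_z.$$
Each step adds at most $2\deg\Pi$ to the degree and $\operatorname{poly}(s)+O(\log i)$ to the bit length of the coefficients. So $T_a$ has size $\operatorname{poly}(s,a)$. By Fact 1, we can compute the subsets of each band on which $\partial_u^a\varphi$ has a given sign, and then a CAD refining all these sets and cells. □

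### Appendix C: Error Estimation

We first compare a map with an affine map on one cube (Lemma 5). We use this to analyze Eq. 2 on one cube of a rank region (Lemma 6), and then sum over the cubes. For a cube $K$, we write $\lambda_K=\lambda|_K$.

**Lemma 5 (Nearly affine maps).** *Let $K\subset\mathbb R^m$ be a closed cube of side $\rho$, and let $h:K\to\mathbb R^r$ be Lipschitz. Let $\ell:\mathbb R^m\to\mathbb R^r$ be affine with linear part $A$, where $\nu(A)\ge\eta>0$. Then*
$$\|h_*\lambda_K-\ell_*\lambda_K\|\le c\,\frac{\sup|h-\ell|}{\eta\rho}\,\lambda(K)+c\int_K\Big(\frac{|Dh-A|}{\eta}+\frac{|Dh-A|^m}{\eta^m}\Big)d\lambda.$$

*Proof.* Let $A^+$ be a right inverse of $A$ with $|A^+|\le1/\eta$. Put $\Phi(x)=x+A^+(h(x)-\ell(x))$. Then $h=\ell\circ\Phi$, so it suffices to bound $\|\Phi_*\lambda_K-\lambda_K\|$.

Let $\kappa=\sup|h-\ell|/\eta$, and let $K^-$ consist of the points of $K$ at distance at least $\kappa$ from its boundary. For $y\in K^-$, the map $x\mapsto y+x-\Phi(x)$ sends $K$ into $K$. By Brouwer's theorem it has a fixed point, so $y\in\Phi(K)$. For every Borel set $E$, the area formula now gives
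$$\lambda(E\cap K^-)\le\int_{\Phi^{-1}(E)}|\det D\Phi|\le\Phi_*\lambda_K(E)+\int_K|\det D\Phi-1|.$$
The two measures have equal mass, so
$$\tfrac12\|\Phi_*\lambda_K-\lambda_K\|\le\frac{2m\kappa}{\rho}\lambda(K)+\int_K|\det D\Phi-1|.$$
Finally, $|\det(I+U)-1|\le(1+|U|)^m-1\le2^m(|U|+|U|^m)$ for every $m\times m$ matrix $U$. □

Let the activations be piecewise analytic, and let $0<\gamma<1$. Call $x\in Z_r$ *$\gamma$-regular* if the following three conditions hold.

1. The ball $B(x,\sqrt m\,\gamma^3)$ lies in $Z_r$, and $|Df-Df(x)|\le\gamma^2$ on it.
2. All nonzero singular values of $Df(x)$ are at least $2\gamma$.
3. The orthogonal projection $\pi$ onto the range of $Df(x)$ satisfies $|\pi y-\pi y'|\ge(1-\gamma)|y-y'|$ for all $y,y'\in Y_r\cap B(f(x),\gamma^2)$.

Let $E_\gamma$ be the set of points of $D$ that are not $\gamma$-regular for any $r$. The conditions are first-order, so $(E_\gamma)$ is a subanalytic family. We claim that
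$$\lambda(E_\gamma)\to0\quad\text{as }\gamma\to0.\tag{3}$$

Every $x\in Z_r$ satisfies Conditions 1 and 2 for small $\gamma$. By Fact 2(i), the points at which $Y_r$ is not locally an $r$-dimensional $C^2$ manifold form an $\mathcal H^r$-null set. Their preimage in $Z_r$ is therefore null. For all other $x$, the tangent space of $Y_r$ at $f(x)$ is the range of $Df(x)$. Chords within $B(f(x),\gamma^2)$ make an angle $O(\gamma^2)$ with this space, so Condition 3 holds for small $\gamma$. For $r=0$ it holds because $Y_0$ is finite. Dominated convergence proves Eq. 3.

Now let $\gamma$, $t$ and $g$ be as in PAT. For a finite signed measure $\mu$ on $\mathbb R^n$, define the measure
$$S_r\mu=\frac{\mu(B(\cdot,t))}{\omega_rt^r}\ \mathcal H^r|_{Y_r}.$$
By Fact 2(ii), there is $\Gamma\ge1$, depending only on $f$, with $\mathcal H^r(Y_r\cap B(z,b))\le\Gamma\omega_rb^r$ for all $r,z,b$. Fubini's theorem and Step 3 of PAT give
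$$\|S_r\mu\|\le\Gamma\|\mu\|,\qquad\big\|q_r\mathcal H^r|_{Y_r}-S_r\,g_*(P|_{G_r})\big\|\le c\,\Gamma\gamma.\tag{4}$$

**Lemma 6 (One regular cube).** *Let $\gamma\le1/(4\sqrt m\Lambda)$, and let $K$ be a cube of side $\rho=\gamma^3$ that contains a $\gamma$-regular point $x\in Z_r$. Then*
$$\|S_r\,g_*\lambda_K-f_*\lambda_K\|\le c\,\gamma\,\lambda(K).$$

*Proof.* We have $K\subset Z_r$ and $\sqrt m\Lambda\rho+2t\le\gamma^2$. So both measures are carried by $Y'=Y_r\cap B(f(x),\gamma^2)$. If $r=0$, then $Y'=\{f(x)\}$ by Condition 3, and both measures equal $\lambda(K)\delta_{f(x)}$. Let $r\ge1$, and identify the range of $Df(x)$ with $\mathbb R^r$.

By Conditions 1 and 2, $\pi f$ is a submersion on $K$. Hence $(\pi f)_*\lambda_K$ has a density $u$, which vanishes outside $\pi Y'$. Let $\ell$ be the tangent affine map of $\pi f$ at $x$, with linear part $A$, and let $h=\pi f+z$ with $|z|\le2t$. Then $\sup_K|h-\ell|\le c\rho\gamma^2$ and $|Dh-A|\le\gamma^2$. Applying Lemma 5 with $\eta=2\gamma$, once for $z$ and once for $0$, we obtain
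$$\|u(\cdot-z)-u\|_{L^1}\le c\,\gamma\,\lambda(K)\qquad(|z|\le2t).$$
Put $u_b(v)=(\omega_rt^r)^{-1}\int_{B(v,bt)}u$. This is $b^r$ times an average of translates of $u$. Therefore
$$\|u_b-u\|_{L^1}\le c\,\gamma\,\lambda(K)\qquad(|b-1|\le2\gamma).\tag{5}$$

By Condition 3, $\pi$ is injective on $Y'$, so $\pi_*$ preserves the norm of measures on $Y'$. Moreover, $\pi_*(\mathcal H^r|_{Y'})$ has a density $J$ on $\pi Y'$ with $1\le J\le(1-\gamma)^{-r}$. Define $w$ on $\pi Y'$ by $w(\pi y)=g_*\lambda_K(B(y,t))/(\omega_rt^r)$. The norm to be bounded equals $\int_{\pi Y'}|Jw-u|$.

Let $x'\in K$ and $y\in Y'$, and recall that $|f-g|\le\gamma t$. If $|g(x')-y|\le t$, then $|\pi f(x')-\pi y|\le(1+\gamma)t$. Conversely, suppose $|\pi f(x')-\pi y|\le(1-2\gamma)t$. Then Condition 3 gives $|f(x')-y|\le(1-\gamma)t$, and hence $|g(x')-y|\le t$. Thus
$$u_{1-2\gamma}\le w\le u_{1+\gamma}\quad\text{on }\pi Y'.$$
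The claim follows from Eq. 5 and $0\le J-1\le c\gamma$. □

*Proof of Theorem 3(a) and (b).* Let $\gamma\le1/(4\sqrt m\Lambda)$, and take the grid of side $\gamma^3$ on $D$. Let $\tilde P_r=\sum_K\bar p_K\lambda_K$, where $\bar p_K$ is the mean of $p$ on $K$ and the sum runs over the cubes containing a $\gamma$-regular point of $Z_r$. These cubes lie in $Z_r$ and cover $Z_r\setminus E_\gamma$. By Lemma 1,
$$\|P|_{Z_r}-\tilde P_r\|\le M\lambda(E_\gamma)+\operatorname{poly}(s)\,M\gamma^3.$$

Singular values are 1-Lipschitz in the operator norm. So a $\gamma$-regular point of any $Z_{r'}$ at which $|Df-Dg|<\gamma$ lies in $G_{r'}$. By Markov's inequality, $\lambda(|Df-Dg|\ge\gamma)\le t$. It follows that
$$\|P|_{G_r}-P|_{Z_r}\|\le M(\lambda(E_\gamma)+t).$$

Lemma 6 gives $\|S_rg_*\tilde P_r-f_*\tilde P_r\|\le cM\gamma$. We combine these three bounds with Eq. 4 and sum over $r$, using Eq. 1:
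$$\|f_*P-Q_k\|\le\operatorname{poly}(s)\,\Gamma M\,\big(\gamma+\lambda(E_\gamma)\big).\tag{6}$$

For (a), note that $\Lambda$, $\Gamma$ and $E_\gamma$ depend only on $f$. Eq. 3 and Fact 2(iii) give $\lambda(E_\gamma)\le C\gamma^\theta$. This proves the claim for all but finitely many $k$. For the remaining $k$, the error is at most $c\Gamma M$ by Eq. 4, and we enlarge $C_f$.

For (b), $f$ is semi-algebraic of size $\operatorname{poly}(s)$. The sets $Z_r$, $Y_r$ and the family $(E_\gamma)$ are defined from $f$ with a bounded number of variables and quantifiers. By Fact 1 they are computable in time $\operatorname{poly}(s)$. Hence we may take $\Gamma\le\operatorname{poly}(s)$, and Lemma 2 applies to $(E_\gamma)$ by Eq. 3. Since $M,\Lambda\le2^{\operatorname{poly}(s)}$, Eq. 6 proves the claim. □

*Proof of Theorem 3(c).* We may assume $\gamma\le1/\Lambda$. Put $\rho=\gamma^{8m}$ and $\tau=\gamma^{6m}$. Let $P'=P|_{G_n}$, with density $p'$. Let $A$ and $\bar p'$ be the averages of $Dg$ and $p'$ over the grid of side $\rho$. By Lemma 1 and Step 1 of PAT, there is $V=\operatorname{poly}(s,k)$ with
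$$\|Dg-A\|_{L^1}+\|Df-A\|_{L^1}\le V\Lambda\rho,\qquad\|p'-\bar p'\|_{L^1}\le VM\rho.$$

Call a cube good if $\nu(A)\ge\gamma/2$ on it and the mean of $|Dg-A|+|Df-A|$ over it is at most $\tau$. If the first requirement fails, then $|Dg-A|>\gamma/2$ at every point of $G_n$ in the cube. By Markov's inequality, the part of $G_n$ outside the good cubes has volume at most
$$2V\Lambda\rho/\gamma+V\Lambda\rho/\tau\le3V\gamma.$$

On a good cube $K$, let $\ell$ be affine with linear part $A$ and the same mean as $g$. Morrey's inequality with exponent $2m$, together with $|Dg-A|\le2\Lambda$, gives
$$\sup_K|g-\ell|\le c\rho\,\Lambda\,\tau^{1/(2m)}\le c\rho\gamma^2.$$
Let $h=f$, or let $h=g+z$ with $|z|\le t$. Since $t\le\rho\gamma^2$, the same bound holds for $h-\ell$. Lemma 5 with $\eta=\gamma/2$ yields
$$\|h_*\lambda_K-\ell_*\lambda_K\|\le c\big(\gamma+\tau/\gamma+\Lambda^{m-1}\tau/\gamma^m\big)\lambda(K)\le c\,\gamma\,\lambda(K).$$

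Replace $p'$ by $\bar p'$, which has the same mass on every cube, and sum over the cubes. This gives $\|f_*P'-(g+z)_*P'\|\le cVM\gamma$. The average of $(g+z)_*P'$ over $z\in B(0,t)$ is $F_n\lambda$, and $\|F_n-q_n\|_{L^1}\le\gamma$. Hence
$$\|f_*P-q_n\lambda\|\le P(D\setminus G_n)+cVM\gamma,\qquad|\Delta-P(D\setminus G_n)|\le\gamma.$$
Also, $P(D\setminus G_n)\le P(\nu(Df)<2\gamma)+Mt$. For $k\ge\operatorname{poly}(s)$, the remainder terms total at most $2^{-k/2}$. The lower bound by $\Delta$ follows by comparing total masses. □

### Appendix D: Lower Bounds

*Proof of Theorem 4(a).* The output density is the indicator of $\{0\le y_1\le1,\ y_1^2\le y_2\le y_1^2+1\}$. Put $w=1/(8N)$. A monic quadratic has modulus at most $w^2$ on a set of measure at most $4w$. So for a set of $y_1\in[0,1]$ of measure at least $1/2$, the vertical segment of half-length $w^2$ centered at $(y_1,y_1^2)$ meets none of the lines.

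On such a segment, $q$ is a single polynomial, while the density is 0 below the center and 1 above it. Expansion in Legendre polynomials shows that every polynomial $\psi$ of degree at most $d$ satisfies
$$|\psi(0)|\le(d+1)^2w^{-2}\int_0^{w^2}|\psi|.$$
Apply this to $q$ on the lower half and to $q-1$ on the upper half. The error on the segment is then at least $w^2/(d+1)^2$. Integration over $y_1$ gives the claim. □

*Proof of Theorem 4(b).* A semi-algebraic set of dimension at most 1 in $\mathbb R^2$ lies in the zero set of a nonzero polynomial. Since tanh is analytic and not algebraic, its graph over $[0,1]$ meets that zero set in finitely many points. These points have $f_*P$-measure zero. The terms with $r=2$ give measure zero to the graph. □

*Proof of Theorem 4(c).* We use the standard encoding of a formula in a ReLU NN. Counting the satisfying assignments of a CNF formula with $N$ variables is $\#\mathrm P$-complete (Valiant 1979). Put
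$$b_i=\min\big(1,\ \mathrm{ReLU}(2^{2N+4}(x_i-\tfrac12))\big).$$
Represent literals by $b_i$ or $1-b_i$, and each clause by the minimum of 1 and the sum of its literals. If there are $l$ clauses, let $f$ be the ReLU of their sum minus $l-1$. This NN has constant depth and polynomial size.

Outside an event of probability at most $2^{-N-4}$, the $b_i$ equal the independent fair bits $\mathbf 1\{x_i>1/2\}$. So $f_*P(\{1\})$ is within $2^{-N-4}$ of the fraction of satisfying assignments. An approximation with error $2^{-N-4}$ therefore determines their number.

For $m=1$, replace $x_i$ by the $(i-1)$-st iterate of the tent map $x\mapsto1-|2x-1|$. Each iterate is uniform, and the associated bits are again independent and fair. The depth becomes $O(N)$, and the same argument applies. □
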